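\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\title{Identification and Estimation of Nonparametric Supply and Demand Curves Without Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order cumulants identify linear simultaneous equations without instruments, even when the structural errors are correlated. We show that in the supply and demand model linearity can be dropped. Let both curves be unknown continuous functions of price, with additive shocks and a unique equilibrium. Suppose the shocks contain a normal component of unknown, arbitrarily small variance. Under a rank condition, and with no independence or correlation restriction on the shocks, the only observationally equivalent curves are linear combinations of supply and demand. One diagonal cumulant tensor of order $h>2$ then identifies both curves from prices and quantities alone. For each admissible law of the non-normal part of the shocks, the rank condition fails for at most $h$ values of one covariance parameter. It never fails if that part is bounded or is a finite normal mixture. An example shows that exceptional values can occur. We also give a consistent minimum-distance estimator.
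\end{abstract}

\textbf{\textit{JEL:}} C14, C30, C36

\section{Introduction and Literature Review}

A scatter of equilibrium prices and quantities traces out neither the demand curve nor the supply curve (Working, 1927). The standard remedy is an observed variable that shifts one curve and leaves the other in place. When there is no such variable, one may try to use the shape of the distribution of the shocks instead.

For linear systems this approach is well developed. It goes back to Reiers\o l (1950) and to independent component analysis (Comon, 1994), and it is widely used in structural vector autoregressions (Lanne et al., 2017; Gouri\'eroux et al., 2017). Recent work weakens the independence assumption. Mesters and Zwiernik (2024) and Ribot et al.\ (2025) replace it by zero restrictions on cumulants, while keeping the shocks uncorrelated. Lewbel et al.\ (2024) and Tramontano et al.\ (2024) allow latent confounders. Jiang (2025), the starting point of this paper, shows that one diagonal cumulant tensor suffices with no restriction on the covariance. His model accommodates simultaneity together with symmetric omitted variables.

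All of these results take the equations to be linear, and there is reason to suspect that linearity does much of the work. Koles\'ar and Plagborg-M\o ller (2025) show that slight nonlinearity can badly bias such procedures, and that independence and non-normality are vacuous in an unrestricted nonlinear model. The nonparametric theory of simultaneous equations relies on observed exogenous variables (Newey and Powell, 2003; Matzkin, 2008; Berry and Haile, 2018). This leaves a basic question. Can supply and demand be identified with no instruments, correlated shocks, \emph{and} no functional form for either curve?

Our first contribution is a positive answer. We consider
\begin{equation}\label{eq:model}
Q=g_1(P)+S_1\quad\text{(demand)},\qquad Q=g_2(P)+S_2\quad\text{(supply)},
\end{equation}
and assume that $S=(S_1,S_2)$ is the sum of a normal vector and an independent remainder, both of unknown distribution. Theorem~\ref{thm:mongrel} shows that, under a rank condition, every observationally equivalent pair of curves consists of linear combinations of $g_1$ and $g_2$. Apart from intercepts, two unknown functions are thus reduced to two unknown numbers, the same two that are unidentified in the linear model. Jiang's cumulant restriction then identifies both curves (Theorem~\ref{thm:main}). Other devices from the linear model, such as heteroskedasticity, carry over in the same way.

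Our second contribution is to show that the rank condition is nearly automatic. Fix the law of the remainder and the variance that the normal component contributes to $S_1-S_2$. One further covariance parameter matters, and the condition can fail for at most $h$ of its values. For identification by skewness this means at most three values. In several standard families there are none.

The closest nonlinear results without instruments impose other kinds of structure. Schennach and Hu (2013) identify a nonparametric regression with a mismeasured but exogenous regressor. Mooij et al.\ (2011) study generic identification of the causal graph in bivariate feedback models with independent normal errors. Kivva et al.\ (2022) use analyticity to identify a piecewise affine map of a finite normal mixture up to an affine transformation. Here neither the curves nor the error law is parametric, and the errors are dependent.

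The idea that smooth noise separates features of a structural function from confounding underlies regression discontinuity and kink designs (Lee, 2008; Card et al., 2015). Gassiat et al.\ (2022) use the growth of entire functions for identification in deconvolution. The difficulty specific to simultaneity is that price is an \emph{unknown nonlinear} function of the shocks, so the scale on which the noise is normal is itself unknown. We recover that scale using the theory of compositions of entire functions (P\'olya, 1926; Eremenko and Rubel, 1996).

\section{Preliminaries: Cumulants and Entire Functions}

Write $C_h(S)$ for the $h$th cumulant tensor of a vector, $C_h(Y_1,\dots,Y_h)$ for a joint cumulant, and $\kappa_h(Y)$ for the $h$th cumulant of a scalar. Cumulants are multilinear and add over independent vectors. For $h\ge3$ they vanish for normal vectors, and for odd $h\ge 3$ they vanish for centrally symmetric ones.

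The \emph{order} of an entire function $\Psi$ is $\limsup_{r\to\infty}\log\log\max_{|z|=r}|\Psi(z)|/\log r$. We use the following classical facts. For the first four see Boas (1954), Goldberg and Ostrovskii (2008) and P\'olya (1926). For the last two see Rudin (1987), Chirka (1989) and Forster (1981).

\begin{enumerate}
\item \textbf{Hadamard.} A zero-free entire function of order at most 2 is the exponential of a polynomial of degree at most 2. An entire quotient of two entire functions of order at most 2 has order at most 2. A nonconstant periodic entire function has order at least 1.
\item \textbf{P\'olya.} If $\Psi$ and $b$ are nonconstant entire functions and $\Psi\circ b$ has finite order, then $\Psi$ has order zero or $b$ is a polynomial. If $b$ is a polynomial of degree $k$, the order of $\Psi\circ b$ is $k$ times that of $\Psi$.
\item \textbf{Denjoy--Carleman--Ahlfors.} An entire function with different finite limits along two paths to infinity has order at least 1.
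\item \textbf{Wiman.} If $\Psi$ is nonconstant and entire of order less than $1/2$, then $\min_{|z|=r}|\Psi(z)|\to\infty$ along some sequence of radii tending to infinity.
\item \textbf{Rad\'o.} A continuous function on a disc that is holomorphic wherever it is nonzero is holomorphic on the disc.
\item \textbf{Normalization and uniformization.} An irreducible analytic curve in $\C^2$ is the image of a connected Riemann surface under a proper holomorphic map that is injective outside a countable set. A connected noncompact Riemann surface that receives a nonconstant holomorphic map from $\C$ is isomorphic to $\C$ or $\C\setminus\{0\}$.
\end{enumerate}

\section{Baseline Model Setup}

We observe the joint distribution of $(P,Q)$ in \eqref{eq:model}. Quantity may be measured on any known scale, such as logarithms. The assumptions are as follows.

\begin{itemize}
\item[A1)] \textbf{Unique equilibrium:} $g_1$ and $g_2$ are continuous on an open interval $I$, and excess supply $\Delta=g_2-g_1$ is strictly increasing from $I$ onto $\R$.
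\item[A2)] \textbf{Normal component:} $S$ is distributed as $Z+N$, where $N$ is centered normal, independent of $Z$, and $\Var(N_1-N_2)>0$.
\item[A3)] \textbf{Diagonal cumulant:} For a fixed $h>2$, $\E\|S\|^h<\infty$, $\E S=0$, and $C_h(S)$ is diagonal with nonzero diagonal entries.
\item[A4)] \textbf{Regularity:} The characteristic function of $S_1$ does not have bounded support.
\end{itemize}

Throughout, we write
\[
W=S_1-S_2,\qquad V=Z_1-Z_2,\qquad \tau=\Var(N_1-N_2),\qquad \lambda=\Cov(N_1,N_1-N_2).
\]
The equilibrium price is $P=\Delta^{-1}(W)$. Given $\tau$, any real value of $\lambda$ is possible.

Assumption A1 allows kinks and does not require either curve to be monotone. A3 is the restriction of Jiang (2025), with the mean normalized to fix the intercepts. A4 holds, for example, if $S_1$ has an exponential moment or is infinitely divisible. Both A3 and A4 hold for $S$ if and only if they hold for $Z$.

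Assumption A2 is what replaces linearity. It is not needed when the curves are known to be linear. It says that some part of the shock to excess demand is normal, as one would expect of a sum of many small influences. The normal part may shift one curve or both, and its covariance matrix is unknown and may be singular. Two examples follow.

\begin{itemize}
\item \textbf{Composite errors.} As in Jiang (2025), let $S=U+\Gamma\varepsilon$, where $U_1,U_2$ are independent skewed shifters and $\varepsilon$ is an independent vector of independent symmetric omitted factors. With zero means and finite third moments, A3 holds for $h=3$. A2 holds if one factor is normal and loads unequally on the two curves. It also holds if one shifter has a normal component.
\item \textbf{Normal mixtures.} Every finite mixture of nonsingular bivariate normals satisfies A2. Subtracting a small multiple of the identity from each covariance matrix gives the law of $Z$, which is again a finite normal mixture.
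\end{itemize}

\section{Identification Concept: Identification Up to Mongrel Equations}

A \emph{structure} is a pair of curves together with a law for $S$. A \emph{rival} is a structure that generates the same distribution of $(P,Q)$ as the true one. Under A1--A2 the interval $I$ is the interior of the support of $P$, so it is common to both. We mark the rival's objects with a tilde and realize its errors as $\tilde S_j=Q-\tilde g_j(P)$.

Some rivals always exist. In the linear model they are traditionally called mongrel equations.

\begin{definition}
The pair $(\tilde g_1,\tilde g_2)$ is a \emph{mongrel} of $(g_1,g_2)$ if there are constants $\theta_1<\theta_2$ and $\alpha_1,\alpha_2$ such that
\[
\tilde g_j=(1-\theta_j)g_1+\theta_jg_2+\alpha_j,\qquad j=1,2.
\]
\end{definition}

Its errors are $\tilde S_j=(1-\theta_j)S_1+\theta_jS_2-\alpha_j$, so it inherits A1 and A2. The cumulant restriction removes the mongrels. This is the two-equation case of Jiang's theorem, and we include a short proof.

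\begin{lemma}\label{lem:linear}
Let $S$ satisfy A3. If $M$ is invertible and $C_h(MS)$ is diagonal, then $M$ is a scaled permutation matrix. In particular, the true pair is the only mongrel whose errors have mean zero and a diagonal $h$th cumulant.
\end{lemma}

\begin{proof}
The Hessian determinant of $v\mapsto\kappa_h(v^\top S)=\sum_j\kappa_h(S_j)v_j^h$ is a nonzero multiple of $(v_1v_2)^{h-2}$. The Hessian determinant of $v\mapsto\kappa_h(v^\top MS)$ is therefore a nonzero multiple of $\{(M^\top v)_1(M^\top v)_2\}^{h-2}$. By diagonality it is also a multiple of $(v_1v_2)^{h-2}$. Unique factorization gives the first claim. For a mongrel this forces $(\theta_1,\theta_2)=(0,1)$, and the means give $\alpha_1=\alpha_2=0$.
\end{proof}

The problem is to exclude all other rivals. A3 consists of finitely many equations and cannot do this by itself.

\section{Identification}

We first state the main result. Its proof occupies Sections 5.1 and 5.2, with some arguments deferred to the Appendix.

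\begin{theorem}\label{thm:main}
Fix $\tau>0$ and any law of $Z$ satisfying A3 and A4. There is a set $\mathcal E\subset\R$ with at most $h$ elements that has the following property. If $\lambda\notin\mathcal E$, then for all curves satisfying A1, every rival satisfying A1--A3 has
\[
\tilde g_1=g_1\quad\text{and}\quad\tilde g_2=g_2 .
\]
Moreover:
\begin{itemize}
\item[(a)] $\mathcal E$ is empty if $Z$ is bounded or is a finite mixture of normals.
\item[(b)] If $Z_1$ and $Z_2$ are independent, then $\mathcal E\cap(0,\tau)$ is empty. That is, both curves are identified whenever $\Cov(N_1,N_2)<\min\{\Var N_1,\Var N_2\}$.
\item[(c)] Exceptions cannot be ruled out in general. For $h=3$ there are observationally equivalent structures that satisfy A1--A4 and are not mongrels of each other.
\end{itemize}
\end{theorem}

The conditions involving $\mathcal E$ concern the true structure only. The rival may have any $\tilde Z$ and $\tilde N$ allowed by A2--A3.

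\subsection{Reduction to the Linear Problem}

Let $F$ and $f$ be the distribution function and density of $W$, and let $\varphi_\tau$ be the $\mathcal N(0,\tau)$ density. For real $s$ define
\[
k_s(w)=\E[e^{\ii sS_1}\mid W=w],\qquad q_s(w)=k_s(w)f(w).
\]

\begin{lemma}\label{lem:entire}
Under A2 the following hold.
\begin{itemize}
\item[(i)] Each $q_s$ extends to an entire function of order at most 2, with
\begin{equation}\label{eq:q}
q_s(w)=e^{-s^2\Var(N_1)/2}\,\E\bigl[e^{\ii sZ_1}\varphi_\tau(w-V-\ii s\lambda)\bigr],
\qquad |q_s(x+\ii y)|\le f(x)\,e^{(y-s\lambda)^2/2\tau}.
\end{equation}
Thus $k_s=q_s/q_0$ is meromorphic on $\C$.
\item[(ii)] $F$ is entire, with order between 1 and 2. The only map $z\mapsto\pm z+c$, $c\in\C$, that leaves $F$ invariant is the identity.
\item[(iii)] If $F=\Psi\circ b$ with $\Psi,b$ entire and $\Psi$ of positive order, then $b$ is affine.
\end{itemize}
\end{lemma}

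\begin{proof}
(i) Given $N_1-N_2=x$, the variable $N_1$ is normal with mean $\lambda x/\tau$ and variance $\Var N_1-\lambda^2/\tau$. Conditioning on $Z$ and completing the square gives the formula. The bound follows from $|\varphi_\tau(x+\ii y)|=\varphi_\tau(x)e^{y^2/2\tau}$. On $\R$ the density $f=q_0$ is positive and bounded, and it vanishes at infinity.

(ii) Integrating $f$ vertically gives $|F(x+\ii y)-F(x)|\le|y|e^{y^2/2\tau}f(x)$. Hence $F$ has order at most 2. In every horizontal strip it is bounded and tends to 0 on the left and to 1 on the right. By Fact 3 its order is at least 1. The two limits exclude $F(c-z)\equiv F(z)$, and they exclude a nonzero real period. A nonreal period would make $F$ bounded on $\C$.

(iii) By Fact 2, $b$ is a polynomial, of degree $k$ say. The function $\Psi$ tends to 0 and to 1 along the paths $b(x)$, $x\to\mp\infty$. Its order is therefore at least 1, and so $k\le2$. A quadratic $b$ satisfies $b(c-z)\equiv b(z)$ for some $c$, which contradicts (ii).
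\end{proof}

The data reveal the price rank $\Pr(P\le p)=F(\Delta(p))$. They also reveal the conditional law of $S_1$ at that rank, up to a shift. The rank condition says that these two pieces of information, continued to complex $w$, do not repeat themselves.

\begin{definition}
A \emph{fold} is a pair of holomorphic functions $(\iota,\gamma)$ on a disc in $\C$, with $\iota$ not the identity, such that
\[
F\circ\iota=F\qquad\text{and}\qquad k_s\circ\iota=e^{\ii s\gamma}k_s\quad\text{for all real }s.
\]
The law of $S$ satisfies the \emph{rank condition} R if it has no fold.
\end{definition}

We need one auxiliary lemma, for the easier case in which the rival has the same excess supply function as the truth. Write $\mathbf 1=(1,1)^\top$.

\begin{lemma}\label{lem:shear}
Let $S$ satisfy A2 and A4, and let $\delta:\R\to\R$ be continuous. If $S+\delta(W)\mathbf 1$ satisfies A2, then $\delta$ is affine.
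\end{lemma}

Its proof, in Appendix A, combines Hadamard's theorem with the idea behind the uncertainty principle of Hardy (1933). We claim no novelty for that step. The central result is the next one.

\begin{theorem}\label{thm:mongrel}
Let the true structure satisfy A1, A2, A4 and R. Then the rivals satisfying A1 and A2 are exactly the mongrels.
\end{theorem}

\begin{proof}
Take a rival satisfying A1--A2, and put $T=\tilde\Delta\circ\Delta^{-1}$ and $\delta=(g_1-\tilde g_1)\circ\Delta^{-1}$. Then $T$ is an increasing homeomorphism of $\R$, $\tilde W=T(W)$, and $\tilde S_1=S_1+\delta(W)$. By continuity, for all real $x$ and $s$,
\begin{equation}\label{eq:match}
\tilde F(T(x))=F(x),\qquad \tilde k_s(T(x))=e^{\ii s\delta(x)}k_s(x).
\end{equation}
We show that $T$ and $\delta$ are affine.

\emph{Step 1: continuation of \eqref{eq:match}.} Since $f$ and $\tilde f$ are positive on $\R$, the map $T$ is analytic with $T'>0$. Choose $s_0>0$ such that $k_s(0)\ne0$ for $|s|\le s_0$. By \eqref{eq:match}, $e^{\ii s_0\delta}$ is analytic near 0, and hence so is $\delta$.

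Consider the analytic curve $\{(z,\tilde z)\in\C^2:F(z)=\tilde F(\tilde z)\}$. Near $(0,T(0))$ it is the graph of $T$. Let $\mathcal S$ be the normalization of the irreducible component through this point, and regard $z$ and $\tilde z$ as nonconstant holomorphic functions on $\mathcal S$. For $0<s\le s_0$,
\[
r_s=\tilde k_s(\tilde z)/k_s(z)
\]
is a meromorphic function on $\mathcal S$ that equals $e^{\ii s\delta(z)}$ near the base point. By the identity theorem, $r_{s_0}=(r_{s_0/n})^n$ for every positive integer $n$. The multiplicity of any zero or pole of $r_{s_0}$ is then divisible by every $n$, so there are none.

It follows that $\delta=(\ii s_0)^{-1}\log r_{s_0}$ continues along every path in $\mathcal S$. Each resulting branch satisfies
\begin{equation}\label{eq:cont}
\tilde k_s(\tilde z)=e^{\ii s\delta}k_s(z)\qquad\text{for all real }s.
\end{equation}

\emph{Step 2: $\tilde z$ is injective on $\mathcal S$.} Suppose not. The map $\tilde z$ is open, and $z$ and $\tilde z$ have only countably many critical points. So on some disc $\tilde z$ has two holomorphic right inverses $\sigma_1,\sigma_2$ with disjoint ranges and with $z\circ\sigma_1$ injective. Put $z_j=z\circ\sigma_j$, and let $\delta_j$ be a branch of $\delta\circ\sigma_j$. On that disc, \eqref{eq:cont} and the equation of the curve give
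\[
F\circ z_j=\tilde F,\qquad k_s\circ z_j=e^{-\ii s\delta_j}\tilde k_s,\qquad j=1,2.
\]
Thus $\iota=z_2\circ z_1^{-1}$ and $\gamma=(\delta_1-\delta_2)\circ z_1^{-1}$ satisfy the equations of a fold. Also $\iota$ is not the identity, because $(z,\tilde z)$ is injective outside a countable set. This contradicts R.

\emph{Step 3: $\tilde z$ maps $\mathcal S$ onto $\C$.} By Step 2, $\tilde z$ identifies $\mathcal S$ with a domain $\Omega\subset\C$. On this domain $H=z\circ\tilde z^{-1}$ is holomorphic and $F\circ H=\tilde F$.

Suppose $\Omega$ has a boundary point $\zeta\in\C$. Since $(z,\tilde z)$ is proper, $|H|\to\infty$ at every finite boundary point of $\Omega$. On a small disc around $\zeta$, consider the function equal to $1/H$ on $\Omega$ and to 0 elsewhere. It is continuous, so it is holomorphic by Rad\'o's theorem. Its zeros are isolated, and so $H$ has a pole at $\zeta$.

The image of a small punctured disc under $H$ then contains a neighborhood of infinity. But $F\circ H=\tilde F$ is bounded near $\zeta$. So $F$ is bounded on $\C$, a contradiction. Hence $\Omega=\C$.

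\emph{Step 4: conclusion.} We now have $\tilde F=F\circ H$ with $H$ entire and $F$ of order at least 1. Lemma~\ref{lem:entire}(iii), applied to $\tilde F$, shows that $H$ is affine. It agrees with $T^{-1}$ near $T(0)$, so it is real and increasing. From $F(H(T(x)))=F(x)$ we get $T=H^{-1}$ on all of $\R$.

Consequently $S+\delta(W)\mathbf 1=(\tilde S_1,\tilde S_1-H(\tilde W))$ is an affine image of $\tilde S$ and satisfies A2. By Lemma~\ref{lem:shear}, $\delta$ is affine. Then $\tilde g_1=g_1-\delta\circ\Delta$ and $\tilde g_2=\tilde g_1+T\circ\Delta$ form a mongrel. The converse was noted in Section 4.
\end{proof}

The argument has a simple reading. As the price rank varies, the shape of the conditional distribution of quantity moves along a path. This path does not depend on $g_1$ or $g_2$, and each structure supplies a parametrization of it by the latent variable $W$. A normal component forces the parametrization to extend to the whole complex plane with limited growth. Unless the extended path is covered more than once, such a parametrization is unique up to location and scale. This recovers excess supply, and Lemma~\ref{lem:shear} does the rest.

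\subsection{The Rank Condition}

Suppose $\E\|S\|^n<\infty$. The conditional cumulant
\[
c_n(w)=\kappa_n(S_1\mid W=w)=\ii^{-n}\partial_s^n\log k_s(w)\big|_{s=0}
\]
is meromorphic on $\C$ by \eqref{eq:q}. Let $\mathcal P$ be the set of functions that, for all sufficiently negative real $w$, can be written as $\chi(F(w)^{1/m})$ with $m$ a positive integer and $\chi$ meromorphic near 0. These are the convergent fractional power series in the price rank, with finitely many negative powers allowed. As germs at $-\infty$ they form a field.

\begin{lemma}\label{lem:puiseux}
Assume A2.
\begin{itemize}
\item[(i)] If there is a fold, then $c_n\in\mathcal P$ for every $n\ge2$ with $\E\|S\|^n<\infty$.
\item[(ii)] If $u$ is analytic on $\R$ and both $u$ and $u'$ lie in $\mathcal P$, then $u$ is constant.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take logarithms in the fold equation and differentiate $n\ge2$ times at $s=0$. This gives $c_n\circ\iota=c_n$. We construct a common right factor of $F$ and $c_n$, in the spirit of Eremenko and Rubel (1996).

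Let $\mathcal R$ be the Riemann surface obtained by continuing the germ $c_n\circ F^{-1}$, with poles and algebraic branch points over finite points included. It carries a holomorphic projection $\Psi:\mathcal R\to\C$ and a meromorphic function $\beta$. Send $z\in\C$ to the function element parametrized by $(F,c_n)$ near $z$. This defines a holomorphic map $b:\C\to\mathcal R$ with
\[
F=\Psi\circ b,\qquad c_n=\beta\circ b,\qquad b\circ\iota=b .
\]
In particular $b$ is nonconstant and not injective. Since $\Psi$ is nonconstant, $\mathcal R$ is not compact. By Fact 6 we may take $\mathcal R=\C$ or $\mathcal R=\C\setminus\{0\}$.

In the second case $b=e^{b_1}$ with $b_1$ entire, and $F=(\Psi\circ\exp)\circ b_1$. The outer function is periodic, so it has positive order. Lemma~\ref{lem:entire}(iii) makes $b_1$ affine. Then $F$ is periodic, contrary to Lemma~\ref{lem:entire}(ii).

So $\mathcal R=\C$. As $b$ is not affine, Lemma~\ref{lem:entire}(iii) shows that $\Psi$ has order zero. On the connected set $b(\R)$ we have $0<\Psi<1$, so this set is bounded by Wiman's theorem. The limit points of $b(w)$ as $w\to-\infty$ form a nonempty connected set of zeros of $\Psi$. Hence $b(w)$ converges to a single zero $z_0$.

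Near $z_0$ write $\Psi=\xi^m$, where $\xi$ is a local coordinate. For very negative $w$ we have $\xi(b(w))^m=F(w)>0$. By continuity, $\xi(b(w))=\omega F(w)^{1/m}$ for a fixed root of unity $\omega$. Therefore $c_n=\beta\circ\xi^{-1}(\omega F^{1/m})\in\mathcal P$.

(ii) If $u$ is not constant, the chain rule gives $u'=u_1f$ with $0\ne u_1\in\mathcal P$. So $f\in\mathcal P$, say $f=\chi(y)$ with $y=F^{1/m}$. Then $dw/dy=my^{m-1}/\chi(y)$. Integrating gives $w=c\log y+J(y)$, with $c$ constant and $J$ meromorphic near 0. Since $F$ is entire, the identity
\[
F\bigl(c\zeta+J(e^\zeta)\bigr)=e^{m\zeta}
\]
extends from very negative real $\zeta$ to a left half-plane. Replacing $\zeta$ by $\zeta+2\pi\ii$ shows that $F(z+2\pi\ii c)\equiv F(z)$. Hence $c=0$.

Since $w\to-\infty$ as $y\downarrow0$, the function $J$ has a pole at 0. Now $F(J(y))=y^m$ makes $F$ bounded near infinity, a contradiction.
\end{proof}

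Part (i) gives a sufficient condition for R in terms of observables, because $c_2(\Delta(p))=\Var(Q\mid P=p)$. It is enough that this variance, as a function of the price rank, is not a convergent fractional power series near rank zero. The two parts together give the following bound.

\begin{proposition}\label{prop:finite}
Fix $\tau>0$ and a law of $Z$ with $\E\|Z\|^h<\infty$, where $h\ge3$. Suppose that A3 holds or that $W$ is not normal. Then R fails for at most $h$ values of $\lambda$.
\end{proposition}

\begin{proof}
By \eqref{eq:q}, whether R holds depends on $N$ only through $(\tau,\lambda)$. The function $F$, and hence $\mathcal P$, does not depend on $\lambda$. Neither do the real-analytic functions
\[
a_j(w)=\ii^{-j}\partial_s^j\log\E\bigl[e^{\ii sZ_1}\varphi_\tau(w-V)\bigr]\Big|_{s=0},\qquad 0\le j\le h,
\]
of which $a_0=\log f$. Differentiating the logarithm of \eqref{eq:q} gives
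\begin{equation}\label{eq:poly}
c_n=\sum_{j=0}^n\binom nj(-\lambda)^ja_{n-j}^{(j)}+\Var(N_1)\,1\{n=2\},\qquad 1\le n\le h,
\end{equation}
where the superscript denotes derivatives in $w$.

Suppose R fails for $h+1$ values of $\lambda$. For $2\le n\le h$, Lemma~\ref{lem:puiseux}(i) puts the sum in \eqref{eq:poly} in $\mathcal P$ at each of these values. The sum is a polynomial in $\lambda$ of degree at most $h$. By interpolation, each coefficient $a_{n-j}^{(j)}$ lies in $\mathcal P$. So each of
\[
a_0'',\quad a_1',\quad a_2,\ \dots,\ a_{h-1}
\]
lies in $\mathcal P$ together with its derivative. By Lemma~\ref{lem:puiseux}(ii), all of them are constant. In particular $W$ is normal, which settles one of the two cases.

For the other, \eqref{eq:poly} now shows that $c_1$ is affine and that $c_2,\dots,c_{h-1}$ are constant. Put $Y=S_1-c_1(W)$. Then $\E[Y^j\mid W]$ is constant for $j\le h-1$. The moments of $(Y,W)$ up to total order $h$ are therefore those of an independent pair. As $W$ is normal, every $h$th joint cumulant of $(Y,W)$ that involves $W$ vanishes. By multilinearity, $C_h(S_1,\dots,S_1,W)=0$. Under A3 this cumulant equals $\kappa_h(S_1)\ne0$, a contradiction.
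\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal E$ be the set of $\lambda$ for which R fails. It has at most $h$ elements by Proposition~\ref{prop:finite}. If $\lambda\notin\mathcal E$, every rival satisfying A1--A3 is a mongrel by Theorem~\ref{thm:mongrel}, and it equals the truth by Lemma~\ref{lem:linear}. Parts (a) and (b) are proved in Appendix B, and part (c) in Appendix C.
\end{proof}

\subsection{Extensions to the Baseline Model}

Theorem~\ref{thm:mongrel} does not use A3. Any restriction that selects among mongrels therefore has a nonparametric version. In the first two extensions, the unconditional law of $S$ satisfies A2, A4 and R, and rivals satisfy A1--A2 and the stated restriction. If $W$ is non-normal and third moments exist, R excludes at most three values of $\lambda$.

\paragraph{Extension 1: Heteroskedasticity.}
As in Rigobon (2003), suppose there are two observed regimes. Within each, the shocks have mean zero and are uncorrelated, and their variance ratio differs between the regimes. A mongrel with uncorrelated errors satisfies
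\[
(1-\theta_1)(1-\theta_2)\Var S_1+\theta_1\theta_2\Var S_2=0
\]
in both regimes. Both coefficients must vanish, so $(\theta_1,\theta_2)=(0,1)$ and both curves are identified.

\paragraph{Extension 2: A binary instrument.}
Suppose a binary variable $D$ satisfies $\E[S_1\mid D]=0$, while $\E[S_2\mid D]$ is not constant. A mongrel with $\E[\tilde S_1\mid D]=0$ has $\theta_1=\alpha_1=0$. Mean independence from one binary instrument thus identifies the whole demand curve, although the completeness condition of Newey and Powell (2003) fails.

\paragraph{Extension 3: Measurement error.}
An independent centered error in $Q$ is a common shock to both equations, and it preserves A3 if its $h$th cumulant is zero. Suppose also that $P$ is recorded with an independent centered normal error of unknown variance $v\ge0$. Then $v$ and both curves are identified among structures that satisfy A1--A4 and R and whose curves are not both affine.

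To see this, take two such structures that generate the same data, with $v\ge\tilde v$. Cancelling a normal characteristic function shows that $(\tilde P,\tilde Q)$ is distributed as $(P+\nu,Q)$, where $\nu\sim\mathcal N(0,v-\tilde v)$ is independent of $(P,Q)$. If $v>\tilde v$, the curves $p\mapsto0$ and $p\mapsto p$ give a rival to the tilde structure. Its errors are $(Q,Q-P-\nu)$, which satisfy A2. By Theorem~\ref{thm:mongrel} this rival is a mongrel of $(\tilde g_1,\tilde g_2)$, so $\tilde g_1$ and $\tilde g_2$ are affine. This was excluded. Hence $v=\tilde v$, and Theorem~\ref{thm:mongrel} and Lemma~\ref{lem:linear} apply.

\section{Estimation}

The identification result suggests choosing the curves whose residuals are closest to an admissible error law. Let $\mathcal G$ be a set of pairs $g=(g_1,g_2)$ satisfying A1 that is compact under locally uniform convergence on $I$. For example, take $I=\R$ and all $K$-Lipschitz pairs with $|g_j(0)|\le K$ for which $\Delta(p)-p/K$ is nondecreasing. Let $\mathcal M$ be the set of laws of $Z+N$ as in A2 such that
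\[
\E Z=0,\qquad \E\|Z\|^{h+1}\le K,\qquad C_h(Z)\text{ is diagonal},\qquad \E\|N\|^2\le K,\qquad \tau\ge1/K .
\]
Write $\phi_\mu$ for the characteristic function of $\mu$. Given an i.i.d.\ sample, let $(\hat g,\hat\mu)$ minimize
\[
L_n(g,\mu)=\int_{\R^2}\Bigl|\frac1n\sum_{l=1}^n e^{\ii t^\top\{Q_l\mathbf 1-g(P_l)\}}-\phi_\mu(t)\Bigr|^2e^{-\|t\|^2}\,dt
\]
over $\mathcal G\times\mathcal M$.

\begin{theorem}
Suppose the true structure $(g,\mu)$ lies in $\mathcal G\times\mathcal M$ and satisfies A1--A4 and R. Then, almost surely, $\hat g\to g$ uniformly on compact subsets of $I$.
\end{theorem}

\begin{proof}
The moment bounds give tightness and uniform integrability of moments up to order $h$. So $\mathcal M$ is weakly compact, and the continuous criterion attains its minimum. Work on the almost sure event that the empirical law of $(P,Q)$ converges weakly on $I\times\R$. On this event, $L_n(\hat g,\hat\mu)\le L_n(g,\mu)\to0$.

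Let $(g^*,\mu^*)$ be a subsequential limit of $(\hat g,\hat\mu)$. By tightness and locally uniform convergence, the empirical characteristic function of the residuals converges pointwise to that of $Q\mathbf 1-g^*(P)$. Dominated convergence shows that this vector has law $\mu^*$. Thus $(g^*,\mu^*)$ is a rival satisfying A1--A2, with mean-zero errors and a diagonal $h$th cumulant. Theorem~\ref{thm:mongrel} and Lemma~\ref{lem:linear} give $g^*=g$.
\end{proof}

We do not obtain a rate of convergence. The identification argument uses analytic continuation, so we expect slow rates unless the error law is restricted further. The results also leave open systems with several prices, and shocks that are not additive in quantity.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:shear}}

Let $\tilde q_s$ and $\tilde\tau$ belong to $S+\delta(W)\mathbf 1$. This vector has the same $W$, so $\tilde q_s=e^{\ii s\delta}q_s$ on $\R$. For small $s>0$ the ratio $r_s=\tilde q_s/q_s$ is meromorphic and equals $(r_{s/n})^n$ for every $n$. It therefore has no zeros or poles. By Fact 1 and the continuity of $\delta$, the function $\delta$ is a real polynomial of degree at most 2. Let $c$ be its quadratic coefficient.

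The identity $\tilde q_s=e^{\ii s\delta}q_s$ now holds on $\C$ for every real $s$. Put $A=1/(2\min\{\tau,\tilde\tau\})$, which does not depend on $s$. Applying the bound in \eqref{eq:q} to both $q_s$ and $\tilde q_s$ gives, for fixed $s$ and uniformly in $\vartheta$,
\[
\log|q_s(re^{\ii\vartheta})|\le r^2\bigl[A+\min\{0,sc\sin2\vartheta\}\bigr]+O(r).
\]
The average of the right side over $\vartheta$ is $r^2(A-|sc|/\pi)+O(r)$. This tends to $-\infty$ if $|sc|>\pi A$. By Jensen's formula, the circular averages of $\log|q_s|$ are finite and nondecreasing unless $q_s\equiv0$. So if $c\ne0$, then $\E e^{\ii sS_1}=\int q_s=0$ for all large $|s|$. This contradicts A4. \qed

\section{Proof of Theorem~\ref{thm:main}(a) and (b)}

\paragraph{Part (a).}
Suppose there is a fold. All moments exist, so $c_n\in\mathcal P$ for every $n\ge2$. In both families, $c_n$ grows at most polynomially on $\R$, as the descriptions below show. Also $F(w)\le e^{-\epsilon w^2}$ for some $\epsilon>0$ and all very negative $w$. The series for $c_n$ therefore has no negative powers. If $c_n$ is not constant, there are constants $c$, $a\ne0$ and $r>0$ with
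\begin{equation}\label{eq:tail}
c_n(w)-c\sim aF(w)^r\qquad(w\to-\infty).
\end{equation}
We rule this out in each family.

\emph{Bounded $Z$.} Up to a constant, $c_n(w)$ is the $n$th cumulant of $Z_1-\lambda V/\tau$ under the law of $Z$ reweighted by $e^{wV/\tau-V^2/2\tau}$. Let $M(w)$ be the expectation of this weight. Then $B=(c_n-c)M^n$ is a sum of products of Laplace transforms of compactly supported measures. So $B$ is entire of exponential type and is bounded on the imaginary axis, by $C$ say.

By \eqref{eq:tail}, $e^{-Aw}B(w)$ is bounded on the negative axis for every $A>0$. The Phragm\'en--Lindel\"of principle, applied in the two left quadrants and then in the left half-plane, bounds it there by $C$. Letting $A\to\infty$ gives $B\equiv0$, contrary to \eqref{eq:tail}.

\emph{Finite normal mixture.} Given $W=w$, the law of $S_1$ is a finite mixture of normals with constant variances and means affine in $w$. Hence $(c_n-c)f^n$ is a finite sum of terms, each a polynomial times the exponential of a real quadratic. As $w\to-\infty$, it is asymptotic to a nonzero multiple of $|w|^je^{p(w)}$, with $j\ge0$ and $p$ quadratic.

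Likewise, $f$ and $F$ are asymptotic to multiples of $e^{p_0(w)}$ and $e^{p_0(w)}/|w|$, for a quadratic $p_0$. Then \eqref{eq:tail} says that $|w|^{j+r}e^{p(w)-(n+r)p_0(w)}$ has a finite nonzero limit. This is impossible because $j+r>0$.

Thus $c_n$ is constant for every $n\ge2$. The conditional laws have moment generating functions, so $Y=S_1-c_1(W)$ is independent of $W$. Since $W$ has a normal component, $(Y,Y-W)=S-c_1(W)\mathbf 1$ satisfies A2. By Lemma~\ref{lem:shear}, $c_1$ is affine. Then $(Y,W)$ is an invertible affine image of $S$ with a diagonal $h$th cumulant. The second row of the matrix is $(1,-1)$, which contradicts Lemma~\ref{lem:linear}. \qed

\paragraph{Part (b).}
Condition R depends on $N$ only through $(\tau,\lambda)$. We may therefore take $N_1$ and $N_2$ independent, with variances $\lambda$ and $\tau-\lambda$. Then $S_1$ and $S_2$ are independent. Their densities $f_1,f_2$ are entire and satisfy $|f_j(x+\ii y)|\le f_j(x)e^{Cy^2}$. By A3 neither is normal, so by Fact 1 each $f_j$ has a zero $z_j\in\C$. For complex $w$,
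\[
q_s(w)=\int_\R e^{\ii su}f_1(u)f_2(u-w)\,du .
\]

Suppose $(\iota,\gamma)$ is a fold. Differentiating $F\circ\iota=F$ gives $(f\circ\iota)\iota'=f$, and so $(q_s\circ\iota)\iota'=e^{\ii s\gamma}q_s$. The bounds on $f_j$ allow us to absorb $e^{\ii s\gamma}$ by shifting the contour. Uniqueness of Fourier transforms then gives
\[
\iota'(w)\,f_1(u)\,f_2(u-\iota(w))=f_1(u-\gamma(w))\,f_2(u-\gamma(w)-w)
\]
for real $u$, and hence for all complex $u$.

Set $u=z_1$. One of the two factors on the right vanishes identically in $w$, so its argument is constant. Thus $\gamma'\equiv0$ or $\gamma'\equiv-1$. Setting $u=z_2+\iota(w)$ shows in the same way that $\iota'-\gamma'\equiv0$ or $\iota'-\gamma'\equiv1$. Since $\iota$ is not constant, $\iota(w)=\pm w+c$. By Lemma~\ref{lem:entire}(ii), $\iota$ is the identity, a contradiction.

Finally, $\lambda=\Var N_1-\Cov(N_1,N_2)$ and $\tau-\lambda=\Var N_2-\Cov(N_1,N_2)$. This gives the stated form of the condition $0<\lambda<\tau$. \qed

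\section{Proof of Theorem~\ref{thm:main}(c)}

Let $U_1,U_2$ be uniform on $(0,1)$, let $J$ be Bernoulli with parameter $\epsilon$, and let $\xi$ be standard normal, all independent. Define the observables by
\[
Q=J+\xi,\qquad P=(1-J)U_1+J\max\{U_1,U_2\}.
\]
Let $G$ be the distribution function of the sum of a bounded skewed variable and an independent nondegenerate normal. Put $Y=G^{-1}(P)$.

We may represent $Y_l=G^{-1}(U_l)$ as $V_l+\nu_l$, with $V_l$ bounded and $\nu_l$ normal. Put $\bar\nu=(\nu_1+\nu_2)/2$. Then $Y-\bar\nu$ is a function of $(J,V_1,V_2,\nu_1-\nu_2)$, so $\bar\nu$ is independent of $(Q,Y-\bar\nu)$. For any $\beta_1<\beta_2$, the curves
\[
g_j=\beta_jG^{-1}+\E[Q-\beta_jY]
\]
therefore define a structure with mean-zero errors that satisfies A1 and A2. Its errors have exponential moments, so A4 holds.

It remains to choose the slopes so that A3 holds. Let $t_j$ be the joint third cumulant of $j$ copies of $Q$ and $3-j$ copies of $Y$. The tensor $C_3(S)$ is diagonal exactly when $C_3(S_1,S_2,Y)=C_3(S_1,S_2,Q)=0$, that is,
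\[
t_2-(\beta_1+\beta_2)t_1+\beta_1\beta_2t_0=0,\qquad t_3-(\beta_1+\beta_2)t_2+\beta_1\beta_2t_1=0 .
\]
Put $m=\E\max\{Y_1,Y_2\}-\E Y_1>0$. We have $t_3=\epsilon(1-\epsilon)(1-2\epsilon)$ and $t_2=mt_3$. As $\epsilon\to0$, we also have $t_1=O(\epsilon)$ and $t_0\to\kappa_3(Y_1)\ne0$. So $t_0t_2-t_1^2\ne0$ for small $\epsilon$. The two equations then determine $\beta_1+\beta_2$ and $\beta_1\beta_2$, which tend to $1/m$ and 0. For small $\epsilon$ they yield real slopes $\beta_1<\beta_2$.

The matrix $C_3(Y,\cdot,\cdot)$ has determinant $t_0t_2-t_1^2\ne0$ in the coordinates $(Y,Q)$. Hence neither diagonal entry of $C_3(S)$ vanishes, and A3 holds.

The law of $(P,Q)$ does not depend on $G$. Take two choices of $G$ that are not related by location and scale, and take $\epsilon$ small enough for both. The two structures are observationally equivalent and satisfy A1--A4. Their excess supply functions are not affinely related, so they are not mongrels of each other. \qed

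\section*{References}
\small

Berry, S.~T. and Haile, P.~A. (2018). Identification of nonparametric simultaneous equations models with a residual index structure. \emph{Econometrica} 86.

Boas, R.~P. (1954). \emph{Entire Functions}. Academic Press.

Card, D., Lee, D.~S., Pei, Z. and Weber, A. (2015). Inference on causal effects in a generalized regression kink design. \emph{Econometrica} 83.

Chirka, E.~M. (1989). \emph{Complex Analytic Sets}. Kluwer.

Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36.

Eremenko, A. and Rubel, L.~A. (1996). The arithmetic of entire functions under composition. \emph{Advances in Mathematics} 124.

Forster, O. (1981). \emph{Lectures on Riemann Surfaces}. Springer.

Gassiat, E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50.

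Goldberg, A.~A. and Ostrovskii, I.~V. (2008). \emph{Value Distribution of Meromorphic Functions}. American Mathematical Society.

Gouri\'eroux, C., Monfort, A. and Renne, J.-P. (2017). Statistical inference for independent component analysis: Application to structural VAR models. \emph{Journal of Econometrics} 196.

Hardy, G.~H. (1933). A theorem concerning Fourier transforms. \emph{Journal of the London Mathematical Society} 8.

Jiang, Z. (2025). Identification and estimation of simultaneous equation models using higher-order cumulant restrictions. arXiv:2501.06777.

Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.

Koles\'ar, M. and Plagborg-M\o ller, M. (2025). Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. arXiv:2411.10415.

Lanne, M., Meitz, M. and Saikkonen, P. (2017). Identification and estimation of non-Gaussian structural vector autoregressions. \emph{Journal of Econometrics} 196.

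Lee, D.~S. (2008). Randomized experiments from non-random selection in U.S. House elections. \emph{Journal of Econometrics} 142.

Lewbel, A., Schennach, S.~M. and Zhang, L. (2024). Identification of a triangular two equation system without instruments. \emph{Journal of Business and Economic Statistics} 42.

Matzkin, R.~L. (2008). Identification in nonparametric simultaneous equations models. \emph{Econometrica} 76.

Mesters, G. and Zwiernik, P. (2024). Non-independent components analysis. \emph{Annals of Statistics} 52.

Mooij, J.~M., Janzing, D., Heskes, T. and Sch\"olkopf, B. (2011). On causal discovery with cyclic additive noise models. \emph{Advances in Neural Information Processing Systems} 24.

Newey, W.~K. and Powell, J.~L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71.

P\'olya, G. (1926). On an integral function of an integral function. \emph{Journal of the London Mathematical Society} 1.

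Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18.

Ribot, \'A., Seigal, A. and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.

Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Review of Economics and Statistics} 85.

Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.

Schennach, S.~M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{Journal of the American Statistical Association} 108.

Tramontano, D., Drton, M. and Etesami, J. (2024). Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.

Working, E.~J. (1927). What do statistical ``demand curves'' show? \emph{Quarterly Journal of Economics} 41.

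\end{document}
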